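# Zero Global Heading Margin and an Asymptotically Sharp Recovery Distance for Filtered Saturated PD Position Control on SE(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines the effect of a constant heading bias $\varepsilon$ on the saturated hybrid controller of Martins, Cardeira, and Oliveira, which is globally asymptotically stable for $\varepsilon=0$. The analysis concerns their drag-free vehicle model, a constant setpoint, and componentwise saturations under a mild tail condition that $\tanh$ satisfies. For all gains and every $0<|\varepsilon|<\pi/2$, a sufficiently long diagonal setpoint change drives a hovering vehicle into an unbounded spiral, although the measured attitude error remains zero. The distance grows quadratically in time, and the expansion ratio of the spiral is computed exactly. For small bias, the extent of the basin of attraction, measured by position error plus stopping distance on the less displaced horizontal axis, is asymptotic to $2M_p(k_v/k_p)^2\varepsilon^{-2}$. Here $M_p$ is the saturation level and $k_p,k_v$ are the position gains. A periodic orbit attains this value. Finally, a radial nested saturation restores global asymptotic stability for all constant biases up to any prescribed angle below $\pi/2$, with the same thrust and torque bounds.

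## I. Introduction

### A. Motivation and Literature Review

A thrust-propelled vehicle usually obtains its position from satellite navigation and its heading from a magnetometer. An error in the heading rotates every commanded horizontal acceleration. Multirotor operators associate this fault with flight in widening circles, known as the toilet bowl effect [1]. Linear analysis treats it as a phase margin question and predicts that a small bias is harmless.

Hybrid feedback provides global tracking guarantees for these vehicles [2]–[4]. Martins, Cardeira, and Oliveira [5] recently obtained such a guarantee under prescribed thrust and torque bounds. Their design combines a saturated proportional-derivative (PD) position law, two first-order filters, and a hybrid attitude loop based on modified Rodrigues parameters (MRP). Its robustness follows from well-posedness [6, Ch. 7], so the tolerated perturbation may shrink as the set of initial conditions grows. This leaves open whether any fixed heading bias is tolerated globally and, if none is, how far from the setpoint the vehicle may start.

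The closest results concern the scalar saturated double integrator. It is globally asymptotically stable [7], and its $\mathcal L_p$ performance is studied in [8]. Shi and Saberi [9] showed that it is not input-to-state stable, even for arbitrarily small disturbances. In contrast, [10], [11] give conditions under which integral-bounded disturbances, including sinusoids with a small offset, leave the state bounded. These works treat external signals. A constant heading bias preserves both the equilibrium and the autonomy of the closed loop, so any destabilizing signal must be generated by the loop itself and must stay in phase with an oscillation whose period keeps growing. To the author's knowledge, whether this happens has not been investigated.

### B. Contributions

For the model and controller of [5], a constant setpoint, and saturations satisfying Definition 1, this work establishes three results.

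1. **The global heading margin is zero.** For every $0<|\varepsilon|<\pi/2$, a set of initial conditions with nonempty interior produces divergence of order $t^2$. For small bias, a setpoint change of length $O(\varepsilon^{-2})$ from hover suffices (Theorem 1).
2. **The recovery distance is asymptotic to $2M_p(k_v/k_p)^2\varepsilon^{-2}$ as $\varepsilon\to0$.** This holds for initial attitude errors in any fixed compact set containing zero. The constant depends neither on the filters nor on the shape of the saturation (Theorem 2).
3. **Any margin below $\pi/2$ can be restored** by changing only the horizontal feedback. No continuously differentiable static horizontal law in this architecture is locally exponentially stabilizing at both $\varepsilon=\pi/2$ and $\varepsilon=-\pi/2$ (Theorem 3).

Several tools have earlier origins. The study of saturated loops through their large-amplitude relay behavior goes back to Fuller [12]. The relay limit found here is a Hamiltonian curl force in the sense of Berry and Shukla [13]. Chitour [14] uses the same normal form of the saturated double integrator and estimates energy over time windows proportional to the speed. The redesign adapts the nested saturations of Teel [15], and a related bounded design for uncertain position measurements appears in [16].

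### C. Organization

Section II fixes the notation. Section III states the problem and reduces the closed loop to a planar system. Section IV proves divergence, and Section V computes the recovery distance. Section VI presents the redesign. Section VII evaluates the formulas for the gains of [5], and Section VIII concludes.

## II. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $\mathbf e_i$, and $[\mathbf x]_\times\mathbf y=\mathbf x\times\mathbf y$. For positive quantities, $A\gtrsim B$ means $B=O(A)$, and $A\asymp B$ means that each is $O$ of the other. The letters $C$ and $\beta$ denote positive constants that may change between occurrences.

**Definition 1.** A *saturation function* of level $M_p$ is a smooth, odd, strictly increasing function $\sigma:\mathbb R\to(-M_p,M_p)$ such that $\sigma'(0)>0$ and $M_p-\sigma(x)=O(x^{-1/2})$ as $x\to\infty$. It acts on vectors componentwise. $\square$

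The rate condition is additional to the assumptions of [5]. It holds for the hyperbolic tangent used in the simulations there, and also for the arctangent and for $x/\sqrt{1+x^2}$.

Two classical results are used. By Barbalat's lemma [17], an integrable, uniformly continuous function on $[0,\infty)$ tends to zero. By the Poincaré–Miranda theorem [18], a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is nonnegative on one face normal to $\mathbf e_i$ and nonpositive on the opposite face.

## III. Problem Statement

Consider the vehicle

$$
\dot{\mathbf p}=\mathbf v,\quad \dot{\mathbf v}=-g\mathbf e_3+\tfrac Tm\mathbf R\mathbf e_3,\quad \dot{\mathbf R}=\mathbf R[\boldsymbol\omega]_\times,\quad \mathbf J\dot{\boldsymbol\omega}=[\mathbf J\boldsymbol\omega]_\times\boldsymbol\omega+\boldsymbol\tau ,
$$

with a constant setpoint $\mathbf p_d$ and a constant desired heading. Let $\tilde{\mathbf p}=\mathbf p-\mathbf p_d$. For gains $k_p,k_v,k_f,k_s>0$ and $0<M_p<g$, the position controller of [5] is

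$$
\begin{aligned}
&\dot{\mathbf u}_f=-k_f(\mathbf u_f-\mathbf u_s),\qquad \dot{\mathbf u}_s=-k_s(\mathbf u_s-\bar{\mathbf u}_p),\qquad \bar{\mathbf u}_p=-\sigma(k_p\mathbf z_1+k_v\mathbf z_2),\\
&\mathbf z_1=\tilde{\mathbf p}+k_1\mathbf v+k_2\mathbf u_f,\qquad \mathbf z_2=\mathbf v+\boldsymbol\phi,\qquad \boldsymbol\phi=\mathbf u_f/k_f+\mathbf u_s/k_s,
\end{aligned}\tag{1}
$$

where $k_1=1/k_f+1/k_s$ and $k_2=1/(k_fk_s)$. The filter state $\mathbf x_f=(\mathbf u_f,\mathbf u_s)$ is always taken in the forward invariant cube $\|\mathbf x_f\|_\infty\le M_p$. With $\mathbf u=\mathbf u_f+g\mathbf e_3$, the thrust is $T=m\|\mathbf u\|$. The attitude reference $\mathbf R_d$ is a smooth function of $\mathbf u_f$ satisfying $\mathbf R_d\mathbf e_3=\mathbf u/\|\mathbf u\|$.

**Assumption 1.** The signals $\mathbf p,\mathbf v,\boldsymbol\omega$ are measured exactly. In place of $\mathbf R$, the controller receives $\hat{\mathbf R}=\mathbf Q^\top\mathbf R$, where $\mathbf Q=\exp(-\varepsilon[\mathbf e_3]_\times)$ and $\varepsilon$ is constant. $\square$

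The pair $(\hat{\mathbf R},\boldsymbol\omega)$ obeys the nominal attitude equations. Moreover, the references $\boldsymbol\omega_d$ and $\dot{\boldsymbol\omega}_d$ are computed from $\mathbf x_f$ and $\bar{\mathbf u}_p$ without using the translational model, so they remain exact. Their bounds [5, Lemma 1] involve $\bar{\mathbf u}_p$ only through $\|\bar{\mathbf u}_p\|_\infty\le M_p$. The bias therefore leaves the attitude error system unchanged.

Let $\tilde{\mathbf x}_\vartheta$ collect the MRP of $\tilde{\mathbf R}=\mathbf R_d^\top\hat{\mathbf R}$ and the angular velocity error. The only property of the attitude loop needed below is its semi-global exponential stability [5, Theorem 2]: for each compact set $\mathcal K$ of initial errors, there are $C,\lambda_\vartheta>0$ such that

$$
\|\tilde{\mathbf x}_\vartheta(t)\|\le C\exp(-\lambda_\vartheta t)\,\|\tilde{\mathbf x}_\vartheta(0)\|\qquad\forall\, t\ge0. \tag{2}
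$$

The jump counter is omitted because jumps do not change the physical states. Fix such a set $\mathcal K$ containing $\mathbf 0$, and call a solution *admissible* if $\tilde{\mathbf x}_\vartheta(0)\in\mathcal K$. *Hover* is the equilibrium $(\tilde{\mathbf p},\mathbf v,\mathbf x_f,\tilde{\mathbf x}_\vartheta)=\mathbf 0$. It is locally exponentially stable for small $\varepsilon$, by (2) and because the translational Jacobian is Hurwitz at $\varepsilon=0$.

The error on each horizontal axis is measured by the position error plus the stopping distance,

$$
\mathcal E_i=|\tilde p_i|+\frac{v_i^2}{2M_p},\qquad i=1,2 .
$$

**Problem 1.** Decide whether hover remains globally attractive for small $\varepsilon\ne0$. If it does not, determine the behavior as $\varepsilon\to0$ of the *recovery distance*

$$
\varrho(\varepsilon)=\inf\,\min\{\mathcal E_1(0),\mathcal E_2(0)\},
$$

where the infimum is over the admissible solutions that do not converge to hover. $\square$

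Fix $\bar\varepsilon\in(0,\pi/2)$ and let $|\varepsilon|\le\bar\varepsilon$. Unless otherwise stated, constants may depend on the vehicle, the controller, $\mathcal K$, and $\bar\varepsilon$, but not on $\varepsilon$ or on the solution. Define

$$
\kappa=\frac{k_v}{k_p},\qquad L=M_p\kappa^2,\qquad f(x)=\frac{\sigma(k_pLx)}{M_p},\qquad F(x)=\int_0^xf .
$$

**Lemma 1.** *Along an admissible solution, let $\mathbf w=(\mathbf z_1+\kappa\mathbf z_2)/L$ and $\mathbf f=(f_i)=(f(w_i))$. Let $\boldsymbol\xi\in[-1,1]^4$ be the horizontal part of $\mathbf x_f/M_p$. With time measured in units of $\kappa$, there are continuous signals $\mathbf y,\mathbf n$ such that*

$$
\dot{\mathbf w}=\mathbf y-\mathbf f+\mathbf n,\qquad \dot{\mathbf y}=-\mathbf Q\mathbf f,\qquad \|\mathbf n\|\le C|\varepsilon|\|\boldsymbol\xi\|+e(t), \tag{3}
$$

$$
\tilde p_i/L=w_i+O(1+|y_i|),\qquad \kappa v_i/L=y_i+O(1), \tag{4}
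$$

*where $e(t)=C\exp(-\beta t)$. The vertical position, velocity, and filter errors tend to zero. If $\tilde{\mathbf x}_\vartheta(0)=\mathbf 0$, then $(\mathbf w,\mathbf y,\mathbf x_f)$ are linear coordinates for the translational state, and $\mathbf n$ is a linear function of $\boldsymbol\xi$.*

*Proof.* Since $\mathbf Q\mathbf e_3=\mathbf e_3$, in the original time

$$
\dot{\mathbf v}=\mathbf Q\mathbf u_f+\mathbf d,\qquad \mathbf d=\|\mathbf u\|\,\mathbf Q\mathbf R_d(\tilde{\mathbf R}-\mathbf I)\mathbf e_3 .
$$

By (2), both $\mathbf d$ and $\mathbf d_I(t)=\int_t^\infty\mathbf d$ decay exponentially, and they vanish if the initial attitude error does. Set

$$
\mathbf y=\tfrac\kappa L(\mathbf v+\mathbf Q\boldsymbol\phi+\mathbf d_I).
$$

Differentiating, with $\dot{\boldsymbol\phi}=\bar{\mathbf u}_p-\mathbf u_f$ and $\bar{\mathbf u}_p=-M_p\mathbf f$, and rescaling time gives (3), where

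$$
\mathbf n=\tfrac\kappa L\big[(\mathbf Q-\mathbf I)\big((k_1+\kappa)\mathbf u_f-\boldsymbol\phi\big)+(k_1+\kappa)\mathbf d-\mathbf d_I\big].
$$

The estimates (4) follow from the boundedness of $\mathbf x_f$ and $\mathbf d_I$.

Let $E_i=y_i^2/2+F(w_i)$. Since $|n_3|\le e$, one has $\dot E_3\le-f_3^2+e$. Hence $(w_3,y_3)$ is bounded and $f_3^2$ is integrable, so $w_3\to0$ by Barbalat's lemma. Then (3) gives $\int_t^{t+h}y_3\to0$ for every $h>0$. As $y_3$ is Lipschitz, $y_3\to0$. The vertical filter states tend to zero with their input. $\blacksquare$

From now on, time is rescaled as in Lemma 1 and all vectors are horizontal. A reflection changes the sign of $\varepsilon$ in (3), so the proofs in Sections IV and V take $\varepsilon>0$. With $c=\cos\varepsilon$ and $s=\sin\varepsilon$, write

$$
\mathbf Q=\begin{bmatrix}c&s\\-s&c\end{bmatrix},\qquad a=c+s,\qquad b=c-s,\qquad \boldsymbol\eta=\mathbf Q^\top\mathbf y .
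$$

Then $a>1>|b|$ and $\dot{\boldsymbol\eta}=-\mathbf f$. By Young's inequality, the filter storage function $V_f=(\|\mathbf u_f\|^2/k_f+\|\mathbf u_s\|^2/k_s)/(2\kappa M_p^2)$ satisfies

$$
\dot V_f\le-\tfrac14\|\boldsymbol\xi\|^2+\|\bar{\mathbf u}_p\|^2/M_p^2 . \tag{5}
$$

## IV. Divergence under a Constant Heading Bias

Far from the origin, (3) resembles the relay system $\ddot{\mathbf w}=-\mathbf Q\operatorname{sgn}(\mathbf w)$. This force is not a gradient, but the relay system has an indefinite first integral. Its counterpart for (3) is

$$
H=F(w_1)-F(w_2)+K(\mathbf y),\qquad K(\mathbf y)=\tfrac c2(y_1^2-y_2^2)-sy_1y_2 .
$$

Direct computation gives

$$
2cK=\eta_1^2-y_2^2=y_1^2-\eta_2^2,\qquad \dot H=f_2^2-f_1^2+f_1n_1-f_2n_2 . \tag{6}
$$

The near conservation of $H$ keeps the two axes in resonance while their amplitudes grow.

The quarter rotation $\mathbf P(x_1,x_2)=(x_2,-x_1)$ preserves the form of (3) and changes the sign of $H$. It therefore suffices to study the first quadrant. An *entry state* has $\mathbf w=(r,0)$, with $r>0$ and $q:=y_2>0$. It is determined by $(q,\zeta,H)$, where $\zeta=\eta_1/q$, through

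$$
y_1=\frac{q(\zeta+s)}c,\qquad F(r)=\bar r+H,\qquad \bar r:=\frac{q^2(1-\zeta^2)}{2c}. \tag{7}
$$

When the solution crosses the positive $w_2$-axis, applying $\mathbf P$ yields the next entry state $(q^+,\zeta^+,H^+)$. For $|\zeta|<1$, the associated *reference arc* is

$$
\bar{\mathbf w}(t)=(\bar r,0)+\mathbf y(0)t-(a,b)t^2/2,\qquad \bar{\mathbf y}=\dot{\bar{\mathbf w}} .
$$

On $[-1,1]$, define

$$
\Gamma(\zeta)=\frac{\sqrt{1+sc+2s\zeta-sb\zeta^2}}{c},\qquad \Psi(\zeta)=\frac1a\left(\frac{1-b\zeta}{\Gamma(\zeta)}-1\right).
$$

Finally, let

$$
\lambda=\frac{1+\chi}{1-\chi},\quad\text{where }\chi\text{ is the positive root of}\quad \chi^4+4\chi^2+4\chi\cot|\varepsilon|=1 . \tag{8}
$$

Thus $\lambda>1$, and $\lambda=1+|\varepsilon|/2+O(\varepsilon^2)$ for small bias.

**Lemma 2.** *The following properties hold.*

*(i) $(1-s)/c\le\Gamma\le(1+s)/c$, $\ \Psi'=-\Gamma^{-3}$, $\ \Psi(-1)=1$, and $\Psi(1)=1-2/a>-1$.*

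*(ii) The reference arc stays in the open first quadrant until a time $\bar t=O(q)$, when it crosses the positive $w_2$-axis with*

$$
q^+=q\Gamma(\zeta),\qquad \zeta^+=\Psi(\zeta),\qquad \bar w_2(\bar t)=(q^+)^2\big(1-\Psi(\zeta)^2\big)/(2c).
$$

*(iii) The two-step factor $G(\zeta)=\Gamma(\zeta)\Gamma(\Psi(\zeta))$ satisfies*

$$
G^2=1+2\tan\varepsilon\;\Gamma^2(1-\Psi^2),\qquad (\Psi\circ\Psi)'=G^{-3}. \tag{9}
$$

*(iv) The map $\Psi$ has a unique fixed point $\zeta^*$, and $\Gamma(\zeta^*)=\lambda$.*

*Proof.* One has $\Gamma\Gamma'=s(1-b\zeta)/c^2>0$ and $\Gamma(\pm1)=(1\pm s)/c$. The formula for $\Psi'$ follows from the identity $bc^2\Gamma^2+s(1-b\zeta)^2=ac^2$. Substitution gives the endpoint values, which proves (i).

Along the reference arc, the following quantities are constant:

$$
\begin{aligned}
\bar y_1^2+2a\bar w_1&=q^2\Gamma^2, &\qquad \bar y_2^2+2b\bar w_2&=q^2,\\
a\bar y_2-b\bar y_1&=q(1-b\zeta)/c, & \bar w_1-\bar w_2+K(\bar{\mathbf y})&=0 .
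\end{aligned}\tag{10}
$$

Let $\bar t=(y_1(0)+q\Gamma)/a$ be the positive zero of $\bar w_1$, and write $\bar{\mathbf y}(\bar t)=(-q^+,\,q^+(\zeta^++s)/c)$. The first identity gives $q^+=q\Gamma$. The third gives $q^+(1+a\zeta^+)=q(1-b\zeta)$, that is, $\zeta^+=\Psi(\zeta)$. The fourth and (6) give the value of $\bar w_2(\bar t)$, which is positive by (i). The affine function $\bar w_2(t)/t$ is thus positive at both ends of $[0,\bar t]$, which proves (ii).

By the first identity applied to the next arc, $(qG)^2=\bar y_2(\bar t)^2+2a\bar w_2(\bar t)$. Subtracting the second identity gives $q^2(G^2-1)=4s\bar w_2(\bar t)$. Together with the chain rule, this proves (iii).

Since $\Psi$ is decreasing, it has a unique fixed point, which lies in $(-1,1)$. Denote $\Gamma(\zeta^*)$ provisionally by $\lambda$, so that $\lambda>1$ by (9). With $j=y_1(0)/q$, the corresponding arc satisfies

$$
a\bar t=q(j+\lambda),\quad b\bar t=q(1-\lambda j),\quad 2\bar r=q(\lambda-j)\bar t,\quad 2\lambda^2\bar r=q(1+\lambda j)\bar t .
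$$

The last two equations give $j=(\lambda^3-1)/(\lambda^2+\lambda)$. The first two then give

$$
\cot\varepsilon=\frac{a+b}{a-b}=\frac{-\lambda^4+2\lambda^3+2\lambda^2+2\lambda-1}{(\lambda-1)(\lambda+1)^3}.
$$

The substitution $\chi=(\lambda-1)/(\lambda+1)$ yields (8). $\blacksquare$

According to (9), the factor that increases the speed also contracts the phase variable $\zeta$. The next two lemmas transfer this mechanism to the actual system, with errors uniform in $\varepsilon$.

**Lemma 3.** *Let $\bar{\mathbf w}$ be any parabola with acceleration $-(a,b)$ and velocity $\bar{\mathbf y}$. Suppose that, on an interval $[0,t_0]$ with $t_0=O(q)$,*

$$
|\bar w_i|+\bar y_i^2\gtrsim q^2,\qquad i=1,2. \tag{11}
$$

*Let a solution of (3) satisfy $\mathbf w(0)-\bar{\mathbf w}(0)=O(\rho q)$ and $\mathbf y(0)-\bar{\mathbf y}(0)=O(1)$, where $\rho\ge1$ and $\rho/q$ is sufficiently small. Then, as long as $t\le t_0$ and $\mathbf w$ remains in the closed first quadrant,*

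$$
\Delta(t):=\int_0^t(2-f_1-f_2)=O(1),\qquad \mathbf y-\bar{\mathbf y}=O(1),\qquad \mathbf w-\bar{\mathbf w}=\mathbf w(0)-\bar{\mathbf w}(0)+O(t).
$$

*Proof.* Integrating (3) gives the last two estimates with an additional factor $1+\Delta(t)$ in the error terms. It remains to bound $\Delta$.

Consider the maximal initial interval $[0,t_1]$ on which the stated conditions hold and also $\Delta\le\sqrt q$. On it, $\|\mathbf w-\bar{\mathbf w}\|/q^2$ and $\|\dot{\mathbf w}-\bar{\mathbf y}\|/q$ are $O(\sqrt{\rho/q})$. By (11), there is $\beta>0$ such that $w_i\le\beta q^2$ implies $|\dot w_i|\ge\beta q$, with $\dot w_i$ of the same sign as $\bar y_i$.

The affine function $\bar y_i$ changes sign at most once. Hence $w_i$ takes each value in $[0,\beta q^2]$ at most twice. A change of variables and Definition 1 give

$$
\int_0^{t_1}(1-f_i)\le\frac{2}{\beta q}\int_0^{\beta q^2}(1-f(x))\,\mathrm dx+t_0\big(1-f(\beta q^2)\big)=O(1).
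$$

Since $q$ is large, $\Delta$ never reaches $\sqrt q$, and the bound holds on the entire interval. $\blacksquare$

**Lemma 4.** *For an entry state with $|\zeta|<1$, let $\rho=1+|H|/q$ and $\mu=\min\{1-\zeta^2,1-\Psi(\zeta)^2\}$. There is $\delta_0>0$ such that, if $\rho\le\delta_0\mu q$, the solution stays in the open first quadrant for a time $t_*=\bar t+O(\rho)$ and then crosses the positive $w_2$-axis transversally. On $[0,t_*]$, one has $\Delta=O(1)$, $\mathbf y-\bar{\mathbf y}=O(1)$, and $\mathbf w-\bar{\mathbf w}=O(\rho q)$. Furthermore,*

$$
q^+=q\Gamma(\zeta)+O(\rho),\qquad \zeta^+=\Psi(\zeta)+O(\rho/q),\qquad H^+=-H+O(1+\varepsilon q). \tag{12}
$$

*Proof.* Definition 1 gives $r-F(r)=O(\sqrt r)$, so (7) implies $r=\bar r+O(\rho q)$. The solution enters the quadrant because $\dot w_2(0)=q+O(1)>0$. The first two identities in (10) imply (11). Lemma 3, with $t_0=\bar t+q$, therefore gives

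$$
|w_1-\bar w_1|\le C\rho q,\qquad |w_2-\bar w_2|\le Ct
$$

up to the first exit or time $t_0$.

Set $t_\pm=\bar t\pm N\rho$, so that $\bar w_1(t_\pm)=\mp q\Gamma N\rho-aN^2\rho^2/2$. Choose first $N$ large and then $\delta_0$ small. Then $t_+\le t_0$ and $\bar w_1(t_+)<-C\rho q$, while both $\bar w_1(t_-)$ and $\bar w_1(0)\ge\mu q^2/2$ exceed $C\rho q$. By the concavity of $\bar w_1$, an exit through $w_1=0$ cannot occur before $t_-$, and some exit occurs before $t_+$.

By Lemma 2(ii), $\bar w_2(t)/t=q-bt/2\ge\beta\mu q-N\rho>C$ on $(0,t_+]$, after decreasing $\delta_0$ if necessary. Hence $w_2>0$ up to and including the exit time $t_*$. At that time, $\mathbf y=\bar{\mathbf y}(\bar t)+O(\rho)$, which gives transversality and the first two estimates in (12). The third follows by integrating (6), since $|f_2^2-f_1^2|\le2(2-f_1-f_2)$ and $e$ is integrable. $\blacksquare$

**Theorem 1.** *Let Assumption 1 hold, and fix $\bar\varepsilon\in(0,\pi/2)$ and $\bar v>0$. There are $C_1,\beta_1>0$ with the following property. If $0<|\varepsilon|\le\bar\varepsilon$, every admissible solution with*

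$$
\|\mathbf v(0)\|\le\bar v,\qquad |\tilde p_1(0)|\ge\frac{C_1}{\varepsilon^2},\qquad \big||\tilde p_2(0)|-|\tilde p_1(0)|\big|\le\beta_1|\varepsilon|\,|\tilde p_1(0)| \tag{13}
$$

*satisfies*

$$
0<\liminf_{t\to\infty}\frac{\|\tilde{\mathbf p}(t)\|}{t^2}\le\limsup_{t\to\infty}\frac{\|\tilde{\mathbf p}(t)\|}{t^2}<\infty .
$$

*Moreover, the successive times $t_k$ at which a horizontal component of $\bar{\mathbf u}_p$ changes sign satisfy $t_{k+1}/t_k\to\lambda$ and $\|\tilde{\mathbf p}(t_{k+1})\|/\|\tilde{\mathbf p}(t_k)\|\to\lambda^2$, with $\lambda$ given by (8).*

*Proof.* Constants in this proof may also depend on $\bar v$.

*Step 1: An invariant phase interval.* Let $\ell=1-1/a\asymp\varepsilon$ and $\gamma=\min|\Psi'|$. By Lemma 2(i), $\gamma\le1$ and $\gamma$ is bounded away from zero. The same lemma shows that

$$
I=[-1+\ell/2,\ 1-\gamma\ell/4]\qquad\text{satisfies}\qquad \Psi(I)\subset[-1+2\ell,\ 1-\gamma\ell/2].
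$$

Thus $\Psi$ maps $I$ into itself with a margin of order $\varepsilon$, and $\mu\gtrsim\varepsilon$ on $I$.

*Step 2: Uniform growth.* There is $\alpha\in\{0,1/4\}$, depending on $\varepsilon$, such that

$$
\ln G(\zeta)+\alpha\big(\zeta^2-\Psi(\Psi(\zeta))^2\big)\gtrsim\varepsilon\qquad\forall\,\zeta\in I. \tag{14}
$$

To see this, note that $\Gamma=1+O(\varepsilon)$ and $\Psi=-\zeta+O(\varepsilon)$, so (9) gives $\ln G=\varepsilon(1-\zeta^2)+O(\varepsilon^2)$. Integrating $G^{-3}$ from $-1$, with $\Psi(\Psi(-1))=1-2/a$, gives

$$
\Psi(\Psi(\zeta))=\zeta-\varepsilon(3\zeta-\zeta^3)+O(\varepsilon^2).
$$

For $\alpha=1/4$, the left side of (14) is therefore $\varepsilon[1+\zeta^2(1-\zeta^2)/2]+O(\varepsilon^2)$. This proves (14) for $\varepsilon$ below some $\varepsilon_1>0$. On $[\varepsilon_1,\bar\varepsilon]$, it holds with $\alpha=0$, by (9) and Step 1.

*Step 3: The first crossing.* By symmetry, assume that $\tilde{\mathbf p}(0)$ is in the first quadrant. Set

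$$
D=\tilde p_1(0)/L,\qquad q=\sqrt D,\qquad \rho=1+\beta_1\varepsilon q,\qquad \theta=\beta_1+C_1^{-1/2}.
$$

Then $\rho/q=O(\theta\varepsilon)$, and $\theta$ will be taken small. Compare the solution with $\bar{\mathbf w}=(D,D)-(a,b)t^2/2$, whose first component vanishes at $\bar t=\sqrt{2D/a}$. The identity $\bar w_i=D+t\bar y_i/2$ implies (11) on $[0,\bar t+q]$. By (4) and (13), Lemma 3 applies and gives $\mathbf w-\bar{\mathbf w}=O(\rho q)$.

On $[0,\bar t]$, one has $\bar w_2\ge\min\{1,2s/a\}D\gtrsim\varepsilon q^2$, which dominates $\rho q$. The function $\bar w_1$ decreases, with slope $-\sqrt{2aD}$ at $\bar t$. As in Lemma 4, the solution first leaves the quadrant through the positive $w_2$-axis, at time $\bar t+O(\rho)$ and with $\mathbf y=-(a,b)\bar t+O(\rho)$. The resulting entry state satisfies

$$
q_0\asymp\sqrt D,\qquad \zeta_0=-1+\ell+O(\theta\varepsilon),\qquad H_0=O(\theta\varepsilon q_0^2). \tag{15}
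$$

The last estimate uses $H(0)=O(\rho q)$ and (6).

*Step 4: Induction over crossings.* Let $\rho_k=1+|H_k|/q_k$ and $\Lambda_k=\ln q_k-\alpha\zeta_k^2$. Consider the conditions

$$
\zeta_k\in I,\qquad \rho_k\le\delta\varepsilon q_k . \tag{16}
$$

By Steps 1–2 and (12), $\delta\in(0,1)$ can be fixed, independently of $\varepsilon$, so that two implications hold:

- If (16) holds at $k$, then Lemma 4 applies, $\zeta_{k+1}\in I$, and $q_{k+1}\asymp q_k$.
- If (16) holds at $k$ and $k+1$, then $\Lambda_{k+2}\ge\Lambda_k+2\beta\varepsilon$.

For small $\theta$, (15) gives (16) at $k=0$. Suppose that (16) holds for all $k\le n$. The two implications give

$$
q_k\le C\exp\big(-\beta\varepsilon(n+1-k)\big)\,q_{n+1},\qquad k\le n+1 .
$$

Since $\varepsilon q_k\ge1$ for $k\le n$, summing the last estimate in (12) yields

$$
|H_{n+1}|\le|H_0|+C\sum_{k\le n}\varepsilon q_k\le|H_0|+Cq_{n+1}.
$$

Consequently,

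$$
\frac{\rho_{n+1}}{\varepsilon q_{n+1}}=O\!\left(\frac1{\varepsilon q_0}+\frac{|H_0|}{\varepsilon q_0^2}\right)=O(\theta),
$$

with a constant independent of $n$. For small $\theta$, this closes the induction.

*Step 5: Asymptotics.* Fix $\varepsilon$ and the solution. Step 4 shows that $q_k\to\infty$ and that $\rho_k$ is bounded. By (9), $\Psi\circ\Psi$ is a strict contraction of $I$. Thus (12) gives $\zeta_k\to\zeta^*$ and $q_{k+1}/q_k\to\lambda>1$.

By Lemma 4, $(t_{k+1}-t_k)/q_k$ has a positive limit. By the Stolz–Cesàro theorem, so does $t_k/q_k$. After rotation and division by $q_k^2$, the $k$th arc converges uniformly to the reference arc with $(q,\zeta)=(1,\zeta^*)$, which avoids the origin. On that arc $\mathbf y=O(q_k)$, so (4) transfers these conclusions from $\mathbf w$ to $\tilde{\mathbf p}$. $\blacksquare$

**Remark 1.** The references $\mathbf R_d$ and $\boldsymbol\omega_d$ depend only on $\mathbf x_f$ and do not jump when the setpoint changes. A hovering vehicle given a long diagonal step therefore satisfies (13) with identically zero attitude error. It diverges while respecting all actuation bounds. This is compatible with the semi-global robustness in [5], because the required step length tends to infinity as $\varepsilon\to0$. $\square$

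## V. Sharp Recovery Distance

The energy $E_1=y_1^2/2+F(w_1)$ of one axis satisfies

$$
\dot E_1=-f_1^2+f_1n_1+y_1\big((1-c)f_1-sf_2\big). \tag{17}
$$

During a large oscillation with peak speed $A$, the dissipation rate is close to $1$, while the other axis supplies mean power of at most about $\varepsilon A/2$. The following theorem shows that the resulting threshold $A=2/\varepsilon$ is attained.

**Theorem 2.** *Let Assumption 1 hold and fix $\theta\in(0,2)$. For all sufficiently small $\varepsilon\neq0$:*

*(i) Every admissible solution with $\min\{\mathcal E_1(0),\mathcal E_2(0)\}\le\theta L/\varepsilon^2$ converges to hover, however large the errors on the other two axes are.*

*(ii) There is a periodic solution with zero attitude error and period $8\kappa/|\varepsilon|+O(1)$, in the original time, along which $\mathcal E_i=2L/\varepsilon^2+O(1/|\varepsilon|)$ for $i=1,2$.*

*Consequently,*

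$$
\lim_{\varepsilon\to0}\varepsilon^2\varrho(\varepsilon)=2M_p\left(\frac{k_v}{k_p}\right)^2 .
$$

*Proof.* For (i), assume by symmetry that the minimum is attained on the first axis. Fix $\theta'\in(\theta,2)$. By (4), $E_1(0)\le\theta'/\varepsilon^2$ for small $\varepsilon$.

*Step 1: Decay of the first axis to a fixed bounded set.* Let $A=\sqrt{2E_1(t)}$ and $\beta_2=1-\sqrt{\theta'/2}>0$. There is $A_0$, independent of $\varepsilon$, such that for all small $\varepsilon$,

$$
A_0\le A\le\sqrt{2\theta'}/\varepsilon\quad\Longrightarrow\quad E_1(t+2A)\le E_1(t)-\beta_2A . \tag{18}
$$

On any such window, $y_1=O(A)$, so (17) gives $\dot E_1=O(1)$.

If (18) were false, there would be a sequence of counterexamples with $\varepsilon\to0$ and $A\to\infty$. For $x\in[0,2]$, set

$$
W(x)=w_1(t+Ax)/A^2,\qquad Y(x)=y_1(t+Ax)/A .
$$

These functions are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. Its limit satisfies $W'=Y$ and $Y^2/2+|W|=1/2$, and also $Y'=-\operatorname{sgn}W$ wherever $W\ne0$.

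The zeros of $W$ are therefore simple, and $Y$ is a triangular wave of amplitude $1$ and period $4$. In particular, $\int_0^2|Y|=1$ and $f_1^2\to1$ almost everywhere in $x$. Integrating (17) gives

$$
\limsup\frac{E_1(t+2A)-E_1(t)}{A}\le-2+\limsup\varepsilon A\le-2\beta_2,
$$

which is a contradiction. This proves (18).

Iterating (18), $E_1$ becomes at most $A_0^2/2$ in finite time. By (18) again, each later excursion above this level lasts less than $2A_0$, and $\dot E_1=O(1)$ during it. Hence $(w_1,y_1)$ eventually remains in a compact set independent of $\varepsilon$ and of the solution.

*Step 2: Convergence of both axes.* On that compact set, $|w_1|\le C|f_1|$. Define

$$
V=E_1-\beta w_1y_1+\frac{\eta_2^2}{2c}+F(w_2)+\tfrac12V_f,\qquad S=y_1^2+\|\mathbf f\|^2+\|\boldsymbol\xi\|^2 .
$$

Since $\dot\eta_2=-f_2$ and $y_2=(\eta_2-sy_1)/c$,

$$
\frac{\mathrm d}{\mathrm dt}\left(\frac{\eta_2^2}{2c}+F(w_2)\right)=-f_2^2+f_2\,(n_2-y_1\tan\varepsilon).
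$$

The possibly large velocity of the second axis has canceled. Combining this identity with (3), (5), and (17) gives

$$
\dot V\le-\tfrac12\|\mathbf f\|^2-\tfrac18\|\boldsymbol\xi\|^2-\beta(y_1^2-y_1f_1-w_1f_1)+O(\varepsilon S+e).
$$

Choosing first $\beta$ and then $\varepsilon$ small yields $\dot V\le-\beta'S+Ce$ for some $\beta'>0$. Thus all states are bounded and $S$ is integrable. Barbalat's lemma gives $(\mathbf w,y_1,\boldsymbol\xi)\to\mathbf 0$. The argument used for $y_3$ in Lemma 1 then gives $y_2\to0$, which proves (i).

*Step 3: The periodic solution.* Take zero attitude and vertical errors. The system is then autonomous and commutes with $\mathbf P$, acting on $\mathbf w,\mathbf y,\mathbf u_f,\mathbf u_s$. Consider the box of entry and filter states

$$
|H|\le N_1,\qquad |\zeta|\le N_2\varepsilon,\qquad |q-2/\varepsilon|\le N_3,\qquad \boldsymbol\xi\in[-1,1]^4 .
$$

For fixed $N_1,N_2,N_3$ and small $\varepsilon$, one has $\rho\le2$, $\mu\ge1/2$, and $1\le\varepsilon q\le3$ on this box. Lemma 4 applies, and the quarter-turn map is continuous by transversality. By (12),

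$$
H^+-H=-2H+O(1),\qquad \zeta^+-\zeta=-2\zeta+O(\varepsilon),
$$

with constants independent of the $N_i$. Fix $N_1$ and $N_2$ so large that each displacement has opposite signs on the corresponding pair of faces.

The remaining error terms are independent of $N_3$ for small $\varepsilon$. By (7) and Lemma 4,

$$
E_1(0)=q^2/2+O(1),\qquad E_1(t_*)=(q^+)^2/2,\qquad t_*=q+O(1),\qquad y_1(t)=-t+O(1).
$$

Integrate (17), using $\Delta=O(1)$. The term $-f_1^2$ contributes $-q+O(1)$, the term $-sy_1f_2$ contributes $\varepsilon q^2/2+O(1)$, and the other terms contribute $O(1)$. Therefore

$$
(q^+)^2-q^2=q(\varepsilon q-2)+O(1).
$$

For large $N_3$, the displacement $q^+-q$ has opposite signs on the faces $q=2/\varepsilon\pm N_3$. The filter displacements satisfy the required sign conditions because both the flow and $\mathbf P$ preserve $[-1,1]^4$.

The Poincaré–Miranda theorem provides a fixed point of the quarter-turn map. By symmetry, the corresponding solution is periodic, with period $4t_*=8/\varepsilon+O(1)$ in rescaled time. At the entry state, $E_i=2/\varepsilon^2+O(1/\varepsilon)$ for $i=1,2$, and $\dot E_i=O(1)$ along the orbit. Together with (4) and $|x|-F(x)=O(\sqrt{|x|})$, this proves (ii). The limit follows from (i) and (ii) by letting $\theta\uparrow2$. $\blacksquare$

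## VI. Restoring a Global Heading Margin

The divergence relies on a relay-like feedback whose direction is set mainly by position, so that the speed can grow without bound. A nested saturation first bounds the speed. Let $\mathbf h(\mathbf x)=\mathbf x/\sqrt{1+\|\mathbf x\|^2}$ on $\mathbb R^2$, and replace the horizontal part of $\bar{\mathbf u}_p$ in (1) by

$$
\bar{\mathbf u}_p=-M_p\,\mathbf h\!\left(\frac{\mathbf z_2}{M_p\kappa_0}+k_0\,\mathbf h\!\left(\frac{\mathbf z_1}{M_p\kappa_0^2}\right)\right),\qquad k_0=\frac{\cos\bar\varepsilon}{10}. \tag{19}
$$

The filters, the vertical law, and the attitude loop are retained. Since $\|\bar{\mathbf u}_p\|_\infty\le M_p$ still holds, so do (2) and the thrust and torque bounds of [5].

**Theorem 3.** *Let Assumption 1 hold and fix $\bar\varepsilon\in(0,\pi/2)$. For every sufficiently large $\kappa_0$, the law (19) renders hover globally asymptotically and locally exponentially stable for all $|\varepsilon|\le\bar\varepsilon$. Conversely, no choice of the horizontal part of $\bar{\mathbf u}_p$ as a $C^1$ function of the horizontal states $(\tilde{\mathbf p},\mathbf v,\mathbf x_f)$ renders hover locally exponentially stable at both $\varepsilon=\pi/2$ and $\varepsilon=-\pi/2$.*

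*Proof.* Measure time in units of $\kappa_0\ge1$, and use $\kappa_0$ in place of $\kappa$ in $V_f$, so that (5) still holds. With $\mathbf d_I$ as in Lemma 1, define

$$
\mathbf x=\frac{\tilde{\mathbf p}+k_1\mathbf v+k_2\mathbf Q\mathbf u_f}{M_p\kappa_0^2},\qquad \mathbf y=\frac{\mathbf v+\mathbf Q\boldsymbol\phi+\mathbf d_I}{M_p\kappa_0},\qquad \boldsymbol\psi=\mathbf y+k_0\mathbf h(\mathbf x).
$$

Since $\mathbf h$ is $1$-Lipschitz,

$$
\dot{\mathbf x}=\mathbf y+O(e),\qquad \dot{\mathbf y}=-\mathbf Q\mathbf h(\boldsymbol\psi+\mathbf n),\qquad \|\mathbf n\|\le C_2\|\boldsymbol\xi\|/\kappa_0+e(t).
$$

Here $C_2$ depends only on $k_f$ and $k_s$. The function $e$ decays exponentially and may depend on the solution.

For large $\kappa_0$, eventually $\|\mathbf n\|\le k_0$. Since $\mathbf y^\top\mathbf Q\mathbf y\ge10k_0\|\mathbf y\|^2$, it follows that

$$
\mathbf y^\top\dot{\mathbf y}\le-\frac{k_0\|\mathbf y\|(10\|\mathbf y\|-2)}{\sqrt{1+\|\boldsymbol\psi+\mathbf n\|^2}} .
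$$

Thus eventually $\|\mathbf y\|\le3/10$ and $\|\boldsymbol\psi+\mathbf n\|\le1/2$. From then on, $\mathbf h(\boldsymbol\psi+\mathbf n)$ equals $\boldsymbol\psi+\mathbf n$ multiplied by a scalar in $[4/5,1]$. The function

$$
V=\tfrac12\|\boldsymbol\psi\|^2+k_0^2\big(\sqrt{1+\|\mathbf x\|^2}-1\big)+k_0V_f
$$

therefore satisfies

$$
\begin{aligned}
\dot V\le{}&-7k_0\|\boldsymbol\psi\|^2+\|\boldsymbol\psi\|\|\mathbf n\|+2k_0^2\|\boldsymbol\psi\|\|\mathbf h(\mathbf x)\|-k_0^3\|\mathbf h(\mathbf x)\|^2\\
&+k_0\big(2\|\boldsymbol\psi\|^2+2\|\mathbf n\|^2-\tfrac14\|\boldsymbol\xi\|^2\big)+O(e).
\end{aligned}
$$

Apply $2k_0^2\|\boldsymbol\psi\|\|\mathbf h\|\le2k_0\|\boldsymbol\psi\|^2+k_0^3\|\mathbf h\|^2/2$, and take $\kappa_0$ large in terms of $C_2$ and $k_0$ only. Then

$$
\dot V\le-2k_0\|\boldsymbol\psi\|^2-\tfrac12k_0^3\|\mathbf h(\mathbf x)\|^2-\tfrac18k_0\|\boldsymbol\xi\|^2+O(e).
$$

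Hence every solution is bounded and converges, by Barbalat's lemma and the vertical argument of Lemma 1.

For $\mathbf d=\mathbf 0$, the same inequality holds near the origin with $e=0$, and $V$ is comparable to the squared norm there. This gives local exponential stability of the horizontal system. The vertical Jacobian is Hurwitz and $\mathbf d=O(\|\tilde{\mathbf x}_\vartheta\|)$, so (2) extends local exponential stability to the whole system.

For the converse, linearize the horizontal loop at zero attitude error. Eliminating $\mathbf u_s$ gives, in the Laplace variable $z$,

$$
z^2\tilde{\mathbf p}=\mathbf Q\mathbf u_f,\qquad \mathbf D(z)\mathbf u_f=-\mathbf N(z)\tilde{\mathbf p},
$$

where $\mathbf D$ is a monic quadratic $2\times2$ matrix polynomial and $\mathbf N$ has degree at most one. The characteristic polynomial $\det(z^2\mathbf D+\mathbf N\mathbf Q)$ is monic of degree eight.

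The matrices $\mathbf Q$ for $\varepsilon=\pm\pi/2$ are negatives of each other. The two characteristic polynomials therefore sum to $2z^4\det\mathbf D+2\det\mathbf N$, which has no $z^3$ term. Monic Hurwitz polynomials have strictly positive coefficients, so they cannot both be Hurwitz. Local exponential stability requires a Hurwitz linearization [17], which completes the proof. $\blacksquare$

## VII. Numerical Illustration

The simulations in [5] use $k_p=9$, $k_v=6$, $k_f=2$, $k_s=20$, $M_p=2$, and $\sigma'(0)=1$. The linearized horizontal loop then has the transfer function

$$
\frac{9+10.95z}{z^2(4.525+0.7z+0.025z^2)},
$$

whose phase margin is approximately $50^\circ$. By Theorem 1, the corresponding global margin is zero.

For these gains, $\kappa=2/3$ s and $L=8/9$ m. The table evaluates the leading terms in Theorem 2 and the limiting growth of the distance per revolution, $\lambda^8$. The entries are values of the formulas, not simulation results, and the distance and period omit the lower-order corrections.

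| Bias | Recovery distance $2L/\varepsilon^2$ | Period $8\kappa/\varepsilon$ | Growth per revolution $\lambda^8$ |
|---|---|---|---|
| $2^\circ$ | 1459 m | 153 s | 1.15 |
| $5^\circ$ | 233 m | 61 s | 1.42 |
| $10^\circ$ | 58 m | 31 s | 2.01 |

## VIII. Conclusion

In the drag-free model with a constant setpoint, every constant heading bias with $0<|\varepsilon|<\pi/2$ destroys the global stability of the filtered saturated PD controller. An indefinite, nearly conserved quantity holds the horizontal axes in resonance, and a long diagonal step produces an asymptotically self-similar outward spiral. For small bias, the recovery distance is asymptotic to $2M_p(k_v/k_p)^2\varepsilon^{-2}$, and a periodic orbit shows that the constant cannot be improved. A radial nested saturation with a sufficiently slow time scale restores any prescribed margin below $\pi/2$ within the same actuation limits. The effects of aerodynamic drag and of unequal saturation levels on the two axes are not addressed here.

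## References

[1] ArduPilot community forum, "Interpreting a log to investigate toilet bowl effect," discuss.ardupilot.org, topic 15232, 2017.

[2] P. Casau, R. G. Sanfelice, R. Cunha, D. Cabecinhas, and C. Silvestre, "Robust global trajectory tracking for a class of underactuated vehicles," *Automatica*, vol. 58, pp. 90–98, 2015.

[3] R. Naldi, M. Furci, R. G. Sanfelice, and L. Marconi, "Robust global trajectory tracking for underactuated VTOL aerial vehicles using inner-outer loop control paradigms," *IEEE Trans. Autom. Control*, vol. 62, no. 1, pp. 97–112, 2017.

[4] L. Martins, C. Cardeira, and P. Oliveira, "Global trajectory tracking for quadrotors: An MRP-based hybrid strategy with input saturation," *Automatica*, vol. 162, 111521, 2024.

[5] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069, 2026.

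[6] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[7] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," in *Proc. 30th IEEE Conf. Decision and Control*, 1991.

[8] L. Martins, C. Cardeira, and P. Oliveira, "Global exponential stabilization and global $\mathcal L_p$ performance of a saturated double integrator," *IEEE Control Syst. Lett.*, vol. 8, pp. 784–789, 2024.

[9] G. Shi and A. Saberi, "On the input-to-state stability (ISS) of a double integrator with saturated linear control laws," in *Proc. American Control Conf.*, 2002.

[10] Z. Wen, S. Roy, and A. Saberi, "On the disturbance response and external stability of a saturating static-feedback-controlled double integrator," *Automatica*, vol. 44, 2008.

[11] X. Wang, A. Saberi, A. A. Stoorvogel, and H. F. Grip, "Further results on the disturbance response of a double integrator controlled by a saturating linear static state feedback," *Automatica*, vol. 48, no. 2, pp. 430–435, 2012.

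[12] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *Int. J. Control*, vol. 10, no. 4, pp. 457–480, 1969.

[13] M. V. Berry and P. Shukla, "Hamiltonian curl forces," *Proc. R. Soc. A*, vol. 471, 20150002, 2015.

[14] Y. Chitour, "Stabilisation of the complex double integrator by means of a saturated linear feedback," arXiv:2104.06302, 2021.

[15] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, no. 3, pp. 165–171, 1992.

[16] H. de Plinval, P. Morin, and P. Mouyon, "Stabilization of a class of underactuated vehicles with uncertain position measurements and application to visual servoing," *Automatica*, vol. 77, pp. 155–169, 2017.

[17] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[18] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, no. 6, pp. 545–550, 1997.
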